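# HIGHER MOMENTS AND HEAVY TAILS OF STOCHASTIC PDMM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed optimisation algorithms have to cope with nodes that act at random times and links that lose messages. The primal-dual method of multipliers (PDMM) is known to converge almost surely under these conditions, provided that the costs are strongly convex or the updates are averaged. The proofs control the second moment of the error. In this paper, we ask which higher moments are controlled, and thus how large the error can become on the way to convergence. For convex problems with a primal-dual solution and i.i.d. updates with equal link probabilities, we prove that the $2/\theta$-th power of the auxiliary error of $\theta$-averaged PDMM is a supermartingale, whatever the dependence between links. No larger power has this property in general. We also give an explicit exponent for unequal probabilities. Without averaging, nothing beyond the second moment can be guaranteed: for every $p>2$ there is a tree on which, for large penalty parameters, the $p$-th moment of the error in distributed averaging grows exponentially. For ADMM with equal probabilities, the fourth moment is always bounded, while any moment above the sixth can diverge under correlated losses.

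**Index Terms**— distributed optimisation, PDMM, asynchronous algorithms, transmission loss, hypercontractivity, heavy tails

## 1. INTRODUCTION

Networks of wireless devices rarely have a common clock or reliable links. An algorithm running on such a network therefore follows a random trajectory. Almost sure convergence tells us where this trajectory ends. A device that stores its variables in a finite range, or acts on intermediate estimates, also needs to know how far the trajectory can stray.

PDMM was introduced in [1] and identified in [2] as a Peaceman-Rachford iteration whose 1/2-averaged version is ADMM. Almost sure convergence of randomly updated averaged operators was established in [3, 4, 5] and applied to lossy networks in [6]. In [7], Jordan, Sherson and Heusdens showed that stochastic PDMM needs no averaging if the costs are strongly convex and differentiable, a condition that was weakened in [8]. Mean-square convergence results are given in [9, 10]. The abstract lemmas in [5, 9, 10] allow other powers of the error, but the inequality verified for the algorithms is quadratic. It bounds the probability of an excursion of size $t$ by a multiple of $t^{-2}$, whatever the amount of averaging.

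Higher moments have been studied for randomised Kaczmarz-type methods in [11] and, by means of uniform smoothness, for random matrix products in [12]. That multiplicative randomness can produce power laws is classical [13] and has been shown for stochastic gradient descent in [14]. To the best of our knowledge, it has not been asked whether the exponent 2 is a property of stochastic PDMM or only of its analysis, nor how the answer depends on averaging.

In this paper we show that the exponent 2 is exact for standard PDMM, and that averaging improves it. For equal update probabilities, let $p^*(\theta)$ be the supremum of all $p$ for which the $p$-th moment of the primal error of $\theta$-averaged PDMM is always bounded. We prove that

$$2/\theta\;\le\;p^*(\theta)\;\le\;4/\theta-2,\qquad 0<\theta\le1. \tag{1}$$

The lower bound comes from Theorem 3.1, which extends the supermartingale inequality of [4, 5, 7] to higher powers. Its proof reduces an arbitrary update distribution to a two-point hypercontractive inequality. The upper bound already holds for distributed averaging (Theorem 4.2). For $\theta=1$ it holds under uniform node activation, and also under independent losses of arbitrarily small probability (Theorem 4.1). For general nonexpansive operators that may change between iterations while sharing a fixed point, the threshold is exactly $2/\theta$ (Proposition 4.1). We do not determine $p^*(\theta)$ for $\theta<1$.

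## 2. BACKGROUND

This section fixes the problem and recalls the facts about PDMM that we need. Derivations can be found in [2].

### 2.1. Problem Statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $n\ge2$ nodes. Node $i$ has neighbourhood $\mathcal N_i$, degree $d_i$ and a convex, closed and proper (CCP) cost function $f_i$ on a Euclidean space. We consider

$$\min_{\mathbf x}\ f(\mathbf x)=\sum_{i\in\mathcal V}f_i(\mathbf x_i)\quad\text{s.t.}\quad \mathbf A_{i|j}\mathbf x_i+\mathbf A_{j|i}\mathbf x_j=\mathbf 0\quad\forall(i,j)\in\mathcal E, \tag{2}$$

with consensus constraints $\mathbf A_{i|j}=-\mathbf A_{j|i}=\pm\mathbf I$. We write $\beta\ge0$ for a modulus of strong convexity of $f$, so that $\beta=0$ covers all CCP costs.

### 2.2. PDMM

For each neighbour $j$, node $i$ holds one block $\mathbf z_{i|j}$ of an auxiliary variable $\mathbf z$. Let $(\mathbf C\mathbf x)_{i|j}=\mathbf A_{i|j}\mathbf x_i$, and let $\mathbf P$ exchange the blocks $i|j$ and $j|i$. For a penalty parameter $\rho>0$, the PDMM operator $\mathbf T$ is given by

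$$\mathbf x(\mathbf z)=\arg\min_{\mathbf x}\Big(f(\mathbf x)+\langle\mathbf z,\mathbf C\mathbf x\rangle+\frac\rho2\|\mathbf C\mathbf x\|^2\Big),\qquad \mathbf T\mathbf z=\mathbf P\big(\mathbf z+2\rho\,\mathbf C\mathbf x(\mathbf z)\big).$$

We assume throughout that (2) has a primal-dual solution. Then $\mathbf T$ has a fixed point $\mathbf z^*$, and $\mathbf x^*=\mathbf x(\mathbf z^*)$ solves (2). Expanding the square and using $-\mathbf C^T(\mathbf z+\rho\mathbf C\mathbf x(\mathbf z))\in\partial f(\mathbf x(\mathbf z))$ gives, as in [7, Lemma 3.1],

$$\|\mathbf T\mathbf z-\mathbf z^*\|^2\le\|\mathbf z-\mathbf z^*\|^2-4\rho\beta\,\|\mathbf x(\mathbf z)-\mathbf x^*\|^2. \tag{3}$$

Since proximal operators are nonexpansive, we also have $\|\mathbf x(\mathbf z)-\mathbf x^*\|\le\|\mathbf z-\mathbf z^*\|/\rho$. Upper bounds on the auxiliary error therefore carry over to the primal error.

## 3. MOMENTS OF STOCHASTIC PDMM

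In this section, we determine an amount of averaging that suffices to control the $p$-th moment. We first state the model, then prove a one-step inequality, and derive Theorem 3.1 from it.

### 3.1. Definitions

We index the blocks by $e$. Let $\mathbf U$ be a random block diagonal matrix with blocks $U_e\mathbf I$, where $U_e\in\{0,1\}$. Here $U_{j|i}=1$ means that node $i$ is active and that its message reaches node $j$.

**Definition 3.1.** *For $\theta\in(0,1]$ and a deterministic $\mathbf z^{(0)}$, stochastic $\theta$-averaged PDMM is the iteration*

$$\mathbf x^{(k+1)}=\mathbf x(\mathbf z^{(k)}),\qquad \mathbf z^{(k+1)}=\mathbf z^{(k)}+\theta\,\mathbf U^{(k+1)}\big(\mathbf T\mathbf z^{(k)}-\mathbf z^{(k)}\big). \tag{4}$$

Standard PDMM is the case $\theta=1$ and ADMM is the case $\theta=1/2$. Our assumptions on the updates are those of [7]. In particular, the entries of one matrix $\mathbf U^{(k)}$ may depend on each other in any way.

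**Assumption 3.1.** *The matrices $\mathbf U^{(k)}$ are independent copies of $\mathbf U$.*

**Assumption 3.2.** *$\mu_e=\mathbb P\{U_e=1\}>0$ for every $e$.*

We write $\|\mathbf v\|_\mu^2=\sum_e\|\mathbf v_e\|^2/\mu_e$ and $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$. For $p\ge2$ we define

$$\gamma=\frac{2\mu_{\max}}{\mu_{\min}}-1,\qquad \theta_p=\frac{\gamma^{2/p}-1}{\gamma-1}\in(0,1]. \tag{5}$$

For equal probabilities we have $\gamma=1$, and $\theta_p$ is defined as the limit $2/p$.

### 3.2. Moment bound

Our starting point is the two-point hypercontractive inequality. It is due to Bonami [15] for $\gamma=1$, and to Latała and Oleszkiewicz for $\gamma>1$; see [16] and [17, Theorem 10.18].

**Lemma 3.1.** *Let $p\ge2$ and $\gamma\ge1$. Let $X$ equal $\sqrt\gamma$ with probability $1/(1+\gamma)$, and $-1/\sqrt\gamma$ otherwise. Then, for all real $a$ and $b$,*

$$\|a+bX\|_{L^p}^2\le a^2+c_pb^2,\qquad c_p=\frac{\gamma^{1-1/p}-\gamma^{1/p-1}}{\gamma^{1/p}-\gamma^{-1/p}},$$

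*where $c_p=p-1$ if $\gamma=1$.*

Since $1+\gamma c_p=(\gamma^2-1)/(\gamma^{2/p}-1)$, this constant is related to (5) by

$$(c_p-1)\frac{\gamma}{1+\gamma}=\frac{1-\theta_p}{\theta_p}. \tag{6}$$

We extend the inequality to other random variables by a quadratic majorant, as in [18].

**Lemma 3.2.** *Let $Y\ge0$ take finitely many values and attain its maximum with probability at least $1/(1+\gamma)$. Then $\|Y\|_{L^p}^2\le\mathbb E[Y^2]+(c_p-1)\operatorname{Var}Y$.*

*Proof.* Let $Y$ have mean $a$, variance $b^2$ and maximum $M$. We may assume $b>0$. Put $u=a+b\sqrt\gamma$ and $l=a-b/\sqrt\gamma$. Cantelli's inequality gives

$$\frac1{1+\gamma}\le\frac{b^2}{b^2+(M-a)^2},$$

so $M\le u$. From $Y^2\le MY$ we obtain $b^2\le a(M-a)\le ab\sqrt\gamma$, so $l\ge0$.

By Taylor's formula, $t^p=l^p+pl^{p-1}(t-l)+h(t)(t-l)^2$ for $t\ge0$, where

$$h(t)=p(p-1)\int_0^1(1-s)\big(l+s(t-l)\big)^{p-2}\,ds$$

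is nondecreasing. Replacing $h(t)$ by $h(u)$ gives a quadratic polynomial that dominates $t^p$ on $[0,u]$ and equals it at $l$ and $u$. The variable $a+bX$ takes only these two values and has the same mean and variance as $Y$. Hence $\mathbb E[Y^p]\le\mathbb E[(a+bX)^p]$, and Lemma 3.1 applies. □

We will also use the identity

$$\|\mathbf v+t\mathbf d\|^2=(1-t)\|\mathbf v\|^2+t\|\mathbf v+\mathbf d\|^2-t(1-t)\|\mathbf d\|^2. \tag{7}$$

**Lemma 3.3.** *If two block vectors satisfy $\|\mathbf v+\mathbf d\|\le\|\mathbf v\|$, then*

$$\mathbb E\,\|\mathbf v+\theta_p\mathbf U\mathbf d\|_\mu^p\le\|\mathbf v\|_\mu^p.$$

*Proof.* Put $\Delta_e=(\|\mathbf v_e+\theta_p\mathbf d_e\|^2-\|\mathbf v_e\|^2)/\mu_e$ and

$$\phi(t)=\big|\,\|\mathbf v\|_\mu^2+t\,\big|^{p/2}-\|\mathbf v\|_\mu^p .$$

The function $\phi$ is convex with $\phi(0)=0$, and we have to show that $\mathbb E\,\phi(\sum_eU_e\Delta_e)\le0$. We first pass to the worst dependence between the blocks, using a form of the comonotone bound for convex functions of sums [19].

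Arrange the blocks in two lists, the first containing those with $\Delta_e\ge0$ and the second those with $\Delta_e<0$. Sort each list by decreasing $\mu_e$. Let $s_e$ be the sum of $\Delta_{e'}$ over the predecessors $e'$ of $e$ in its own list, and put $g_e=\phi(s_e+\Delta_e)-\phi(s_e)$. Then

$$\phi\Big(\sum_eU_e\Delta_e\Big)\le\sum_eU_eg_e. \tag{8}$$

To see this, add the active terms one by one, starting with the first list. The running sum is at most $s_e$ when a term of the first list is added, and at least $s_e$ when a term of the second list is added. In both cases, convexity shows that the increment of $\phi$ is at most $g_e$. Equality holds in (8) if the active blocks form an initial segment of one list.

Now define $\mathbf U'$ as follows. Choose one list by a fair coin, draw $\tau$ uniformly from $(0,\mu_{\max})$, and activate the blocks of that list with $\mu_e>\tau$. This always activates an initial segment, and block $e$ is active with probability

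$$\mu_e'=\frac{\mu_e}{2\mu_{\max}}\ge\frac1{1+\gamma}.$$

With $Y=\|\mathbf v+\theta_p\mathbf U'\mathbf d\|_\mu$, we obtain from (8) that

$$\mathbb E\,\phi\Big(\sum_eU_e\Delta_e\Big)\le\sum_e\mu_eg_e=2\mu_{\max}\big(\mathbb E[Y^p]-\|\mathbf v\|_\mu^p\big). \tag{9}$$

The variable $Y$ is largest when the whole first list is chosen, which has probability at least $1/(1+\gamma)$. By (7),

$$\mathbb E[Y^2]=\|\mathbf v\|_\mu^2+\frac{\|\mathbf v+\theta_p\mathbf d\|^2-\|\mathbf v\|^2}{2\mu_{\max}}\le\|\mathbf v\|_\mu^2-\frac{\theta_p(1-\theta_p)}{2\mu_{\max}}\|\mathbf d\|^2.$$

By the triangle inequality,

$$\operatorname{Var}Y\le\theta_p^2\,\mathbb E\|(\mathbf U'-\mathbb E\mathbf U')\mathbf d\|_\mu^2=\theta_p^2\sum_e\frac{\mu_e'(1-\mu_e')}{\mu_e}\|\mathbf d_e\|^2\le\frac{\theta_p^2}{2\mu_{\max}}\,\frac{\gamma}{1+\gamma}\|\mathbf d\|^2.$$

Lemma 3.2 and (6) now give $\|Y\|_{L^p}\le\|\mathbf v\|_\mu$, so the right-hand side of (9) is nonpositive. □

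**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $p\ge2$ and $0<\theta\le\theta_p$. Let $\mathbf z^*$ be a fixed point of $\mathbf T$, and put $R=\|\mathbf z^{(0)}-\mathbf z^*\|_\mu$.*

*(i) The sequence $\|\mathbf z^{(k)}-\mathbf z^*\|_\mu^p$ is a supermartingale. In particular, for all $t>0$,*

$$\mathbb P\Big\{\sup_k\|\mathbf z^{(k)}-\mathbf z^*\|_\mu\ge t\Big\}\le(R/t)^p. \tag{10}$$

*(ii) With $D_k=4\rho\beta\|\mathbf x^{(k+1)}-\mathbf x^*\|^2+(1-\theta/\theta_p)\|\mathbf T\mathbf z^{(k)}-\mathbf z^{(k)}\|^2$, we have*

$$\Big\|\sum_{k=0}^\infty D_k\Big\|_{L^{p/2}}\le\frac{R^2}{\theta\,\theta_p}. \tag{11}$$

*For equal update probabilities, the condition on $\theta$ reads $p\le2/\theta$.*

*Proof.* Put $\lambda=\theta/\theta_p$, $\mathbf v=\mathbf z^{(k)}-\mathbf z^*$ and $\mathbf d=\lambda(\mathbf T\mathbf z^{(k)}-\mathbf z^{(k)})$. Then $\mathbf z^{(k+1)}-\mathbf z^*=\mathbf v+\theta_p\mathbf U^{(k+1)}\mathbf d$, and (3) and (7) give

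$$\|\mathbf v+\mathbf d\|^2+\lambda D_k\le\|\mathbf v\|^2. \tag{12}$$

Applying Lemma 3.3 conditionally on the past proves the supermartingale property. The maximal inequality for nonnegative supermartingales gives (10).

For (ii), we store the dissipated energy in additional blocks. Let $B_1,B_2,\dots$ be independent Bernoulli variables with mean $\mu_{\max}$, independent of the updates, and put

$$S_k=\frac{\theta\theta_p}{\mu_{\max}}\sum_{t<k}B_{t+1}D_t.$$

Append the two scalar blocks $(\sqrt{\mu_{\max}S_k},\,0)$ to $\mathbf v$ and the two scalar blocks $(0,\,\sqrt{\lambda D_k})$ to $\mathbf d$. Give both new blocks the update indicator $B_{k+1}$. This does not change $\gamma$, and by (12) the extended vectors satisfy the hypothesis of Lemma 3.3. The lemma shows that $(\|\mathbf z^{(k)}-\mathbf z^*\|_\mu^2+S_k)^{p/2}$ is a supermartingale, so $\mathbb E[S_k^{p/2}]\le R^p$.

Given the updates, $S_k$ has conditional mean $\theta\theta_p\sum_{t<k}D_t$. Jensen's inequality and monotone convergence yield (11). □

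For $p=2$ and $\theta=1$, (11) is the bound on the summed primal error obtained in [7].

### 3.3. Convergence in $L^p$ and with High Probability

**Corollary 3.1.** *In the setting of Theorem 3.1, the following statements hold.*

*(i) If $\beta>0$, then $\sum_k\mathbb E\|\mathbf x^{(k)}-\mathbf x^*\|^p<\infty$.*

*(ii) If $\theta<\theta_p$, then $\mathbf z^{(k)}$ converges in $L^p$ to a random fixed point. Moreover, with probability at least $1-\alpha$, for all $K\ge1$,*

$$\min_{k<K}\|\mathbf T\mathbf z^{(k)}-\mathbf z^{(k)}\|^2\le\frac{\alpha^{-2/p}R^2}{\theta(\theta_p-\theta)K}. \tag{13}$$

*Proof.* Part (i) follows from (11) and $\sum_kD_k^{p/2}\le(\sum_kD_k)^{p/2}$. The bound (13) follows from (11) and Markov's inequality.

Under Assumptions 3.1 and 3.2, a randomly updated averaged operator with a fixed point converges almost surely to a random fixed point [4, Theorem 3]. This applies in (ii), since $\theta<1$. We also have $\theta\le\theta_{p'}$ for some $p'>p$. The iterates are thus bounded in $L^{p'}$, and so converge in $L^p$. □

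With equal probabilities, ADMM therefore converges in $L^p$ for all $p<4$, and its primal variable converges in $L^4$ if $\beta>0$. For $\alpha\le1/\mathrm e$, the choice $p=2\ln(1/\alpha)$ and $\theta=1/p$ turns the right-hand side of (13) into $4\mathrm e\ln^2(1/\alpha)R^2/K$. The second-moment bound gives at best $4R^2/(\alpha K)$.

### 3.4. Heterogeneous Networks

For $\gamma>1$, the largest exponent allowed by Theorem 3.1 is

$$p=\frac{2\ln\gamma}{\ln(1-\theta+\theta\gamma)}.$$

For fixed $\theta<1$ and large $\gamma$, this exceeds 2 by an amount of order $1/\ln\gamma$.

That order cannot be improved for the supermartingale property. Consider two nodes with costs $x_i^2/2$ and $\rho\ne1$, so that $\mathbf z^*=\mathbf 0$ and $\mathbf T=-r\mathbf P$ with $r=(\rho-1)/(\rho+1)$. Let exactly one of the two blocks be updated, the first with probability $1/(1+\Gamma)$, where $\Gamma\ge1$. Then $\gamma=2\Gamma-1$. For $\mathbf z^{(0)}=(0,1)$,

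$$\frac{\mathbb E\|\mathbf z^{(1)}\|_\mu^p}{\|\mathbf z^{(0)}\|_\mu^p}\ge\frac{(1+\theta^2r^2\Gamma)^{p/2}}{1+\Gamma}\ge|\theta r|^p(1+\Gamma)^{p/2-1}.$$

This is at most one only if $p\le2+O(1/\ln\Gamma)$.

## 4. EXAMPLES AND SHARPNESS

In this section we show that higher moments can diverge. As in the simulations of [7], we use distributed averaging, with $f_i(x_i)=\frac12(x_i-w_i)^2$ for scalar measurements $w_i$. By (11) with $p=2$, the primal error tends to zero almost surely and in mean square. We say that a sequence $m_k$ *grows exponentially* if $\liminf_k m_k^{1/k}>1$.

In the error variables $u_{i|j}=-A_{i|j}(z_{i|j}-z^*_{i|j})/\rho$, the iteration (4) reads $\mathbf u^+=\mathbf u+\theta\mathbf U(\mathbf Q\mathbf u-\mathbf u)$, where

$$x_i-x_i^*=\frac{1}{d_i+1/\rho}\sum_{l\in\mathcal N_i}u_{i|l},\qquad(\mathbf Q\mathbf u)_{j|i}=2(x_i-x_i^*)-u_{i|j}. \tag{14}$$

### 4.1. Standard PDMM

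We consider two update schemes, in which each message is lost independently with probability $\varepsilon$.

- **Asynchronous:** one uniformly chosen node is active in each iteration, and $\varepsilon\in[0,1)$.
- **Synchronous:** all nodes are active, and $\varepsilon\in(0,1)$.

We say that node $i$ *fires* if all of its messages are delivered and no other messages are. In both schemes this has positive probability for every $i$.

Let $\mathcal T_N$ be the tree in which node 0 is adjacent to nodes 1, 2 and 3, and node 3 is adjacent to $N$ further nodes, which we call outer leaves.

**Theorem 4.1.** *Fix $p>2$ and one of the two schemes, with its loss probability. For all sufficiently large $N$ and $\rho$, standard PDMM for distributed averaging on $\mathcal T_N$ with $\mathbf z^{(0)}=\mathbf 0$ has the following property. For Lebesgue almost every measurement vector $\mathbf w$, the moment $\mathbb E\|\mathbf x^{(k)}-\mathbf x^*\|^p$ grows exponentially.*

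In particular, $\sup_k\|\mathbf x^{(k)}-\mathbf x^*\|$ has an infinite $p$-th moment. For $\theta=1$, the tail exponent 2 in (10) is therefore best possible, even if the constant may depend on the problem.

The mechanism is that node 3 reflects incoming errors almost perfectly, which traps them on the three edges at node 0. There the squared error is nearly a martingale, and its fluctuations increase every higher moment. We first treat the limiting system. For $\mathbf y=(a_1,a_2,a_3,b_1,b_2,b_3)$, let $\mathbf Q_0$ be the orthogonal map

$$a_1'=b_1,\quad a_2'=b_2,\quad a_3'=-b_3,\quad b_j'=\tfrac23(a_1+a_2+a_3)-a_j.$$

Firing node 0 updates all $b_j$, and firing node $j\in\{1,2,3\}$ updates $a_j$.

**Lemma 4.1.** *Let $\mathbf y^+=\mathbf y+\mathbf U(\mathbf Q_0\mathbf y-\mathbf y)$, where the six coordinates have equal update probabilities and each of the four firings has positive probability. For every $p>2$ there are $\eta>0$ and a continuous function $V$, homogeneous of degree $p$, such that $V(\mathbf y)\ge\|\mathbf y\|^p$ and $\mathbb EV(\mathbf y^+)\ge(1+\eta)V(\mathbf y)$.*

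*Proof.* Since $\mathbf Q_0$ is orthogonal, $\|\mathbf y^{(k)}\|^2$ is a martingale. Hence $m_k(\mathbf y)=\mathbb E[\|\mathbf y^{(k)}\|^p\mid\mathbf y^{(0)}=\mathbf y]$ is nondecreasing in $k$. By strict convexity, it is constant only if every state reachable from $\mathbf y$ by firings has the same norm as $\mathbf y$. We show that this forces $\mathbf y=\mathbf 0$.

Firing node $j$ shows that $|a_j|=|b_j|$ in every reachable state. Let $s=(a_1+a_2+a_3)/3$. Firing node 0 then shows that $|2s-a_j|=|a_j|$ for all $j$. Thus every reachable state has $s=0$ or $a_1=a_2=a_3$.

If $(a_1,a_2,a_3)=(s,s,s)$ with $s\ne0$, firing nodes 0 and 3 in turn gives $(s,s,-s)$, which is of neither type. So $s=0$ in every reachable state. Firing node 0 and then node $j\in\{1,2\}$ now changes the sign of $a_j$ and leaves the other two entries unchanged. Hence $a_1=a_2=0$, then $a_3=0$, and finally $\mathbf y=\mathbf 0$.

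The increasing open sets $\{m_k>1\}$ therefore cover the unit sphere. By compactness, there are $L$ and $\eta>0$ with $m_L\ge(1+\eta)^Lm_0$. Since $\mathbb E\,m_k(\mathbf y^+)=m_{k+1}(\mathbf y)$, the function $V=\sum_{k=0}^{L-1}(1+\eta)^{-k}m_k$ has the required properties. □

*Proof of Theorem 4.1.* **Reduction to eight variables.** Put $a_j=u_{0|j}$ and $b_j=u_{j|0}$. Let $v_1=N^{-1/2}\sum_lu_{3|l}$ and $v_2=N^{-1/2}\sum_lu_{l|3}$, where $l$ runs over the outer leaves. With $h=2/(N+1+1/\rho)$ and $r=(\rho-1)/(\rho+1)$, the map $\mathbf Q$ acts by

$$\begin{aligned}
a_1'&=rb_1,\qquad a_2'=rb_2,&\quad a_3'&=h(b_3+\sqrt Nv_1)-b_3,\\
b_j'&=\frac{2(a_1+a_2+a_3)}{3+1/\rho}-a_j,\\
v_1'&=rv_2,&\quad v_2'&=h\sqrt N(b_3+\sqrt Nv_1)-v_1.
\end{aligned}$$

As $N,\rho\to\infty$, this map converges to $(\mathbf y,v_1,v_2)\mapsto(\mathbf Q_0\mathbf y,v_2,v_1)$.

Call an iteration *inner* if at least one of the nodes $0,1,2,3$ is active. This has probability $\pi=4/n$ in the asynchronous scheme and $\pi=1$ in the synchronous scheme. Let $\mathcal H$ be the sigma-algebra that records, for every iteration, which of these four nodes are active and which of the six coordinates of $\mathbf y$ are updated.

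Given $\mathcal H$, the iterations are still independent. Hence $\mathbb E[\mathbf u^{(k)}\mid\mathcal H]$ follows the same linear recursion, with each $\mathbf U^{(k)}$ replaced by its conditional mean. These means are the same for all outer leaves. The conditional means $(\bar{\mathbf y},\bar{\mathbf v})$ of our eight variables therefore obey a closed recursion. In it, each coordinate of $\bar{\mathbf y}$ is updated according to its own indicator, and each $\bar v_i$ is replaced by a convex combination of $\bar v_i$ and $\bar v_i'$.

In inner iterations, the weights in these combinations take finitely many values that do not depend on $N$ or $\rho$. The same is true of the law of the six indicators, and this law satisfies the hypothesis of Lemma 4.1.

**Growth of the auxiliary error.** Take $V$ and $\eta$ from Lemma 4.1, and put

$$F(\bar{\mathbf y},\bar{\mathbf v})=V(\bar{\mathbf y})-\|\bar{\mathbf v}\|_\infty^p.$$

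An iteration that is not inner only moves $\bar v_1$ towards $r\bar v_2$, so it does not decrease $F$. In the limit $N,\rho\to\infty$, an inner iteration does not increase $\|\bar{\mathbf v}\|_\infty$, and it multiplies $V$ by at least $1+\eta$ in expectation.

For large $N$ and $\rho$, continuity and homogeneity show that the new value of $F$ differs from its limiting value by at most $\frac\eta2\big(V(\bar{\mathbf y})+\|\bar{\mathbf v}\|_\infty^p\big)$. Given that the iteration is inner, we thus have

$$\mathbb EF^+\ge(1+\eta)V-\|\bar{\mathbf v}\|_\infty^p-\tfrac\eta2\big(V+\|\bar{\mathbf v}\|_\infty^p\big)=\big(1+\tfrac\eta2\big)F.$$

Consequently, $\mathbb EF^{(k)}\ge(1+\pi\eta/2)^kF^{(0)}$.

Let $\mathbf w^\circ$ have entries $w_1=1$, $w_2=-1$ and zero elsewhere. Then $\mathbf x^*=\mathbf 0$, and $\mathbf z^{(0)}=\mathbf 0$ corresponds to $b_1=a_2=1/\rho$ and $a_1=b_2=-1/\rho$, with all other errors zero. Hence $F^{(0)}>0$. Since $F$ is bounded above by a multiple of $\|\bar{\mathbf y}\|^p$, Jensen's inequality shows that $\mathbb E\|\mathbf u^{(k)}\|^p$ grows exponentially.

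**Growth of the primal error.** Suppose that, from a state $\mathbf u$, the primal error is zero after each possible firing. Firing node $i$ does not change $x_i$, so $\sum_lu_{i|l}=0$ for all $i$. Firing node $i$ then replaces $u_{j|i}$ by $-u_{i|j}$ and changes nothing else at node $j$, so $u_{j|i}=-u_{i|j}$. Removing the leaves of the tree one at a time gives $\mathbf u=\mathbf 0$. By compactness, there is a $c>0$ with

$$\mathbb E\big[\|\mathbf x^{(k+2)}-\mathbf x^*\|^p\,\big|\,\mathbf u^{(k)}\big]\ge c\,\|\mathbf u^{(k)}\|^p. \tag{15}$$

This proves the claim for $\mathbf w^\circ$.

**Other measurements.** The primal error is linear in $\mathbf w$, so $\nu_k(\mathbf w)=(\mathbb E\|\mathbf x^{(k)}-\mathbf x^*\|^p)^{1/p}$ is a seminorm. We have $\nu_k(\mathbf w^\circ)\ge q^{2k}$ for some $q>1$ and all large $k$. For any $\mathbf w$, the set $\{t:\nu_k(\mathbf w+t\mathbf w^\circ)\le q^k\}$ then has diameter at most $2q^{-k}$. By the Borel-Cantelli lemma, almost every $t$ lies in only finitely many of these sets. Fubini's theorem completes the proof. □

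### 4.2. Averaged PDMM

Let $\mathcal K_d$ consist of two complete graphs on $d\ge2$ nodes, joined by a perfect matching. The measurements are $+1$ in one clique and $-1$ in the other. In each iteration, a fair coin decides whether all links inside the cliques or all matching links deliver their messages. Thus $\mu_e=1/2$ for every $e$.

**Theorem 4.2.** *Fix $\theta\in(0,1]$ and $p$, and consider (4) for this problem. The following statements hold if $d$, and then $\rho$, is chosen sufficiently large.*

*(i) If $p>2/\theta$, there are a fixed point $\mathbf z^*$ and a starting point for which $\mathbb E\|\mathbf z^{(1)}-\mathbf z^*\|^p>\|\mathbf z^{(0)}-\mathbf z^*\|^p$.*

*(ii) If $p>4/\theta-2$ and $\mathbf z^{(0)}=\mathbf 0$, then $\mathbb E\|\mathbf x^{(k)}-\mathbf x^*\|^p$ grows exponentially.*

*Proof.* We have $\mathbf x^*=\mathbf 0$. A fixed point is given by $z^*_{i|j}=A_{i|j}w_i$ on the matching links and zero elsewhere. Consider errors of the form $u_{i|j}=w_ia$ inside the cliques and $u_{i|j}=w_ib$ on the matching links. This form is preserved by both updates, and $\mathbf z^{(0)}=\mathbf 0$ corresponds to $(a,b)=(0,1/\rho)$. By (14), $x_i=w_ix$ and $\mathbf Q$ acts by

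$$a'=2x-a,\qquad b'=b-2x,\qquad\text{where}\quad x=\frac{(d-1)a+b}{d+1/\rho}.$$

Put $\boldsymbol\xi=(b,\sqrt{d-1}\,a)$, so that $\|\boldsymbol\xi\|$ is proportional to $\|\mathbf z-\mathbf z^*\|$. As $\rho\to\infty$, the action of $\mathbf Q$ on $\boldsymbol\xi$ converges to the rotation through $\psi=\arccos(1-2/d)$. Each iteration updates one of the two coordinates of $\boldsymbol\xi$.

For this rotation and $\boldsymbol\xi=(\cos\omega,\sin\omega)$, Appendix A gives, uniformly in $\omega$,

$$\mathbb E\|\boldsymbol\xi^+\|^p=1+(\kappa_0-\kappa_1\cos4\omega)\psi^2+O(\psi^3), \tag{16}$$

where

$$\kappa_0=\frac{p\theta}{16}\big((p+2)\theta-4\big),\qquad\kappa_1=\frac{p(p-2)\theta^2}{16}.$$

At $\omega=\pi/4$, the coefficient of $\psi^2$ is $p\theta(p\theta-2)/8$. Taking $d$ large and using continuity in $1/\rho$ proves (i).

For (ii) we have $\kappa_0>0$, and we remove the oscillating term. In polar coordinates, let

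$$V(\boldsymbol\xi)=\|\boldsymbol\xi\|^p\Big(1+\frac{\kappa_1\psi}{2\theta}\sin4\omega\Big).$$

On the unit circle, the mean displacement is $\frac{\theta\psi}2(-\sin\omega,\cos\omega)+O(\psi^2)$. The expected change of $\|\boldsymbol\xi\|^p\sin4\omega$ is therefore $2\theta\psi\cos4\omega+O(\psi^2)$. Together with (16), this gives

$$\mathbb EV(\boldsymbol\xi^+)=V(\boldsymbol\xi)+\kappa_0\psi^2+O(\psi^3).$$

For large $d$, the function $V$ is comparable to $\|\boldsymbol\xi\|^p$ and satisfies $\mathbb EV(\boldsymbol\xi^+)\ge(1+\kappa_0\psi^2/2)V(\boldsymbol\xi)$. By continuity and homogeneity, the same holds for all large finite $\rho$ with the factor $1+\kappa_0\psi^2/4$. Thus $\mathbb E\|\boldsymbol\xi^{(k)}\|^p$ grows exponentially.

It remains to check (15) on this subspace. Updating $b$ multiplies $x$ by $1-2\theta/(d+1/\rho)\ne0$. If $x=0$, updating $a$ produces a nonzero $x$ unless $a=0$. Hence $x$ vanishes after both updates only if $a=b=0$, and (15) follows. □

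Theorems 3.1 and 4.2 together prove (1).

### 4.3. Iteration-Dependent Operators

In [5, 9], the operator may change between iterations. In that setting, the exponent $2/\theta$ is also exact for boundedness of moments.

**Proposition 4.1.** *Replace $\mathbf T$ in the auxiliary update of (4) by a deterministic sequence of nonexpansive operators with a common fixed point $\mathbf z^*$, and let the update probabilities be equal. Then $\sup_k\mathbb E\|\mathbf z^{(k)}-\mathbf z^*\|^p$ is finite for all such iterations if and only if $p\le2/\theta$.*

*Proof.* The proof of Theorem 3.1(i) uses only (3) with $\beta=0$, which gives sufficiency.

Let $p>2/\theta$. Alternate the plane rotations through $\psi$ and $-\psi$, and update one coordinate chosen by a fair coin. Let $\mathbf M$ be the random matrix of two consecutive iterations, and put $W(\boldsymbol\xi)=|\xi_1+\xi_2|^p+|\xi_1-\xi_2|^p$. Appendix A gives, uniformly in $\boldsymbol\xi$,

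$$\mathbb EW(\mathbf M\boldsymbol\xi)=\Big(1+\frac{p\theta(p\theta-2)}4\psi^2+o(\psi^2)\Big)W(\boldsymbol\xi). \tag{17}$$

For small $\psi>0$ the factor exceeds one, so the $p$-th moment is unbounded from every nonzero starting point. □

## 5. CONCLUSIONS

We have studied the higher moments of the error of stochastic PDMM. For standard PDMM, the second moment is the last one that can be guaranteed, even for distributed averaging with independent losses or uniform node activation. Averaging provides further moments under the same assumptions that give almost sure convergence. With equal update probabilities it provides all moments up to order $2/\theta$, regardless of the network, the costs and the dependence between links. This exponent is optimal for the supermartingale property, and for boundedness with iteration-dependent operators. For a fixed PDMM problem and $\theta<1$, the worst-case threshold for boundedness lies between $2/\theta$ and $4/\theta-2$, and its exact value remains open.

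## Appendix A: Derivation of (16) and (17)

Write $\mathbf U=(\mathbf I+\sigma\mathbf J)/2$, where $\mathbf J=\operatorname{diag}(1,-1)$ and $\sigma=\pm1$ is a fair sign. Let $\mathbf R_\psi$ denote the rotation through $\psi$.

For (16), let $\boldsymbol\xi=(\cos\omega,\sin\omega)$ and

$$\mathbf d=\mathbf R_\psi\boldsymbol\xi-\boldsymbol\xi=\psi(-\sin\omega,\cos\omega)+O(\psi^2).$$

The quantity $\Delta=\|\boldsymbol\xi+\theta\mathbf U\mathbf d\|^2-1$ satisfies

$$\Delta=-\sigma\theta\psi\sin2\omega+O(\psi^2),\qquad\mathbb E\Delta=-\tfrac12\theta(1-\theta)\|\mathbf d\|^2,$$

where the second equality follows from (7). Expanding $(1+\Delta)^{p/2}$ gives

$$\mathbb E\|\boldsymbol\xi^+\|^p=1+\Big(-\frac{p\theta(1-\theta)}4+\frac{p(p-2)\theta^2}8\sin^22\omega\Big)\psi^2+O(\psi^3).$$

Substituting $\sin^22\omega=(1-\cos4\omega)/2$ yields (16).

For (17), let $\sigma_1,\sigma_2$ be the signs of the two iterations, and let $\mathbf S$ exchange the two coordinates. Then

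$$\mathbf M=\mathbf I-\frac{\theta\psi}2(\sigma_1-\sigma_2)\mathbf S+O(\psi^2)$$

and, by independence,

$$\mathbb E\mathbf M=\Big(\mathbf I+\frac\theta2(\mathbf R_{-\psi}-\mathbf I)\Big)\Big(\mathbf I+\frac\theta2(\mathbf R_\psi-\mathbf I)\Big)=\Big(1-\frac\theta2\Big(1-\frac\theta2\Big)\psi^2+O(\psi^4)\Big)\mathbf I.$$

Since $p>2$, the function $W$ is twice continuously differentiable. It satisfies

$$\langle\nabla W(\boldsymbol\xi),\boldsymbol\xi\rangle=pW(\boldsymbol\xi),\qquad\langle\nabla^2W(\boldsymbol\xi)\mathbf S\boldsymbol\xi,\mathbf S\boldsymbol\xi\rangle=p(p-1)W(\boldsymbol\xi).$$

Using $\mathbb E(\sigma_1-\sigma_2)^2=2$, Taylor's formula gives, uniformly on the unit circle,

$$\frac{\mathbb EW(\mathbf M\boldsymbol\xi)}{W(\boldsymbol\xi)}=1+p\Big(-\frac\theta2+\frac{\theta^2}4+\frac{(p-1)\theta^2}4\Big)\psi^2+o(\psi^2).$$

By homogeneity, this is (17). □
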